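# Global boundary controllability to trajectories for parabolic equations with polynomial reaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat equation with a polynomial reaction term of degree $p\ge2$ is considered in a bounded domain of any dimension, with an open-loop Dirichlet control acting on the whole boundary. It is proven that every continuous initial state can be driven exactly to every trajectory, in any time, if and only if $p$ is odd and the reaction is focusing. The same condition characterizes global approximate controllability, in any time and in the uniform norm, to arbitrary continuous targets.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with boundary $\Gamma$. We study the system
$$\partial_ty-\nu\Delta y+f(y)=0;\qquad y|_\Gamma=u.\tag{1.1}$$
Here $\nu>0$, $f$ is a real polynomial of degree $p\ge2$ with constant coefficients, and the control $u$ acts on all of $\Gamma$. A *trajectory* on $[0,T]$ is a function $y\in C([0,T]\times\overline\Omega)$ solving the equation in $(0,T)\times\Omega$. Its trace is the control. By the maximum principle, $y$ is determined by $y(0)$ and $u$.

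Phan and Rodrigues [13] stabilize semilinear parabolic equations to a trajectory $\hat y$ by a finite-dimensional boundary feedback, provided $y(0)-\hat y(0)$ is small. They verify their hypotheses for polynomial reactions of degree at most five when $d\le3$. In their simulations, with a focusing cubic reaction and a convection term, the free solution explodes and the feedback fails beyond a threshold. They also ask, for the linearized system, what is gained by acting on the whole boundary.

We determine for which reactions the smallness condition can be removed when the whole boundary is available.

**Theorem 1.1.** *The following statements are equivalent.*

1. *The degree $p$ is odd and the leading coefficient of $f$ is negative.*
2. *For all $T>0$, $\delta>0$ and $y_0,y_1\in C(\overline\Omega)$, there is a trajectory with $y(0)=y_0$ and $|y(T)-y_1|_{L^\infty}\le\delta$.*
3. *For all $T>0$, all $y_0\in C(\overline\Omega)$ and every trajectory $\hat y$ on $[0,T]$, there is a trajectory with $y(0)=y_0$ and $y(T)=\hat y(T)$.*

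Thus the globally controllable equations are exactly those in which large solutions of both signs blow up, such as $\partial_ty-\Delta y=y^7+y^4-y$. No relation between $p$ and $d$ is required. Finitely many actuators suffice to enter the neighborhood where a local feedback can take over.

**Corollary 1.2.** *Assume statement 1. Let $\Gamma$ be smooth and let $\Psi_1,\Psi_2,\dots$ span a dense subspace of $C(\Gamma)$. Let $\hat y$ be a trajectory on $[0,T]$ with trace $\hat u$, let $y_0\in C(\overline\Omega)$ satisfy $y_0|_\Gamma=\hat u(0)$, and let $\delta>0$. Then there are $M$, depending on these data, and $u_1,\dots,u_M\in C_c^\infty(0,T)$ such that the solution with $y(0)=y_0$ and $y|_\Gamma=\hat u+\sum_{i\le M}u_i\Psi_i$ exists on $[0,T]$ and satisfies $|y(T)-\hat y(T)|_{H^1_0}\le\delta$.*

Local controllability to trajectories goes back to [10]. Global results for nonlinearities that exceed linear growth by a power of a logarithm are given in [4, 8, 11] and, more recently, in [15, 17]. The necessity of statement 1 is the classical obstruction caused by absorption; see [2, 8, 10]. Steady states in one dimension are connected in large time in [6]; see also [5, Chapter 7].

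The closest result is [16], which proves small-time global exact controllability to trajectories for the cubic source when $d=1$. That result needs a control at only one end of the interval. Theorem 1.1 uses the whole boundary, but it covers every dimension, every odd degree, all lower-order polynomial terms, and approximate controllability to arbitrary targets.

The proof is in the spirit of Coron's return method [5]. A very fast travelling front crosses $\Omega$ and converts the initial state into a small phase shift of a large oscillating wave. This wave is unstable. We let it collapse along an unstable direction, and use a positive unstable mode to leave the target behind. Both stages are first built approximately. A Carleman estimate then gives an exact solution, at a cost that is only polynomial in the amplitude of the wave.

Several tools are classical: averaging [3], coordinates following the phase of a wave [7], time-dependent analytic norms [9, 12], and convex weights [1, 14]. Two points are specific to this problem. The front has resonant transversal modes, which are handled by the weight in Lemma 4.2. The derivatives of the linearized potential are very large, and they are handled by the cancellation in Lemma 6.1.

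Section 2 reduces the theorem to one steering statement. Section 3 studies the front. Sections 4 and 5 construct the two stages, and Section 6 corrects them.

*Notation.* We write $x=(x_1,x')$, and $\nabla',\Delta'$ act on $x'$. If $d=1$ this variable is absent. Constants $C$, and those implicit in $O(\cdot)$ and $\lesssim$, never depend on the small parameter $\varepsilon$. Constants denoted $C_1$ depend only on $d$ and $p$. Both kinds may change from line to line.

## 2. Reduction to approximate steering

We rescale time so that $\nu=1$, and write the equation as $\partial_ty=\Delta y+g(y)$.

### 2.1. Necessity

Suppose that statement 1 fails. Replacing $y$ by $-y$ if necessary, we have $g(s)\le C-c_0s^p$ for $s\ge0$, with $c_0>0$. Take $0\ne\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. The inequalities of Kato and Young give
$$\frac{d}{dt}\int\chi^4y_+\le\int\big(C\chi^2y_++C-c_0\chi^4y_+^p\big)\le C.$$
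So every trajectory starting at $0$ satisfies $\int\chi^4y_+(T)\le CT$. This excludes statement 2. It also excludes statement 3: take $T$ small and let $\hat y$ be the spatially constant solution with $\hat y(0)=1$.

### 2.2. Sufficiency

From now on statement 1 is assumed. Translating $y$ by a real root of $g$ and rescaling $y$, we may suppose that
$$g(y)=y^p+\sum_{j=1}^{p-1}g_jy^j,\qquad p\ge3\text{ odd}.$$

**Lemma 2.1.** *For each $M$ there is $C_*=C_*(\Omega,g,M)$ with the following property. If $T\le1$, $\hat y$ is a trajectory on $[0,T]$ with $|\hat y|\le M$, and $y_0\in C(\overline\Omega)$ satisfies $|y_0-\hat y(0)|_{L^\infty}\le e^{-C_*/T}$, then a trajectory on $[0,T]$ joins $y_0$ to $\hat y(T)$.*

*Proof.* Take balls $B\supset\overline\Omega$ and $B'\subset B\setminus\overline\Omega$, and consider
$$\partial_tz-\Delta z=az+1_{B'}h,\qquad z|_{\partial B}=0.$$
By [8, Theorem 3.1], if $|a|\le A$ and $T\le1$, any $z_0$ is driven to zero at time $T$ by a control with $|h|_{L^\infty}\le e^{C/T}|z_0|_{L^2}$, where $C=C(B,B',A)$.

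Extend $\hat y$ and $z_0=y_0-\hat y(0)$ continuously to $\overline B$ with the same bounds, $z_0$ having compact support. For $\bar z$ in the unit ball of $C([0,T]\times\overline B)$, put $a=\int_0^1g'(\hat y+s\bar z)\,ds$. Associate with $\bar z$ the set of solutions from $z_0$ to $0$ whose controls satisfy the above bound. These sets are nonempty and convex, and the correspondence has closed graph. For large $C_*$ they lie in a fixed compact subset of the unit ball. Kakutani's theorem gives a fixed point $z$, and we restrict $\hat y+z$ to $\overline\Omega$. ∎

The remaining sections prove the following statement.

**Proposition 2.2.** *Given $y_0\in C(\overline\Omega)$, $\phi\in C^\infty(\mathbb R^d)$ and $T,\delta>0$, there are $T'\le T$ and a trajectory on $[0,T']$ with $y(0)=y_0$ and $|y(T')-\phi|_{L^\infty(\Omega)}\le\delta$.*

*Proof of Theorem 1.1.* Regard $\Omega$ as a subset of a large flat torus. Any state bounded by $1$ can be extended to the torus and evolved freely for a fixed time. Alternating this with Proposition 2.2 for $\phi=0$, we obtain trajectories from $y_0$ of any length.

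Choose a smooth periodic $\phi$ within $\delta$ of $y_1$. Follow any trajectory from $y_0$ up to time $T-T_1$. Then use Proposition 2.2 to come within $\delta$ of $\phi$ by time $T$. Extend this state to the torus, still within $\delta$ of $\phi$, and evolve it freely up to time $T$. If $T_1$ is small, it stays within $3\delta$ of $\phi$. This proves statement 2.

Statement 3 follows by applying statement 2 with target $\hat y(T-T_1)$ and then Lemma 2.1. ∎

*Proof of Corollary 1.2.* By statement 3, some trajectory from $y_0$ coincides with $\hat y$ on $[T/2,T]$. Its trace minus $\hat u$ is continuous, and vanishes at $t=0$ and for $t\ge T/2$. This difference is therefore a uniform limit of finite sums $\sum u_i\Psi_i$ with $u_i\in C_c^\infty(0,T/2)$. By the maximum principle, the corresponding solutions eventually exist on $[0,T]$ and converge uniformly. Parabolic smoothing on $[T/2,T]$ gives the convergence of $y(T)-\hat y(T)$ to zero in $H^1_0$. ∎

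## 3. The travelling front

### 3.1. The moving frame

Fix $L$ with $\overline\Omega\subset\{|x|<L\}$, and extend $y_0$ continuously to a torus of side larger than $4L$. Let $y^0$ be the free solution on this torus. It is bounded on an interval $[0,2t_0]$ with $2t_0\le T$.

Near $t_0$, the function $y^0$ and its derivatives are analytic in $x$ in a fixed strip. Indeed, $y^0$ is smooth for $t>0$. Restarting at a time $t_1$ slightly before $t_0$, Duhamel's formula is a contraction in the norm $\sum_n\sup_te^{\sqrt{t-t_1}|n|}|y_n(t)|$ of the Fourier coefficients.

Put $\alpha=2/(p-1)$, $c=2\alpha+1$ and $\beta=\alpha(\alpha+1)$. Note that $1/\alpha$ is a positive integer. For small $\varepsilon>0$ define
$$\tau=\frac{t-t_0}\varepsilon,\qquad \xi=\log r=\frac{x_1+c\tau}\varepsilon,\qquad y=\Big(\frac r\varepsilon\Big)^\alpha Y.$$
We write $\zeta=(\tau,x')$, $\varsigma=r^{-\alpha}$ and $D=\varepsilon\partial_\tau-\varepsilon^2\Delta'$. The function $U=r^\alpha Y$ then solves
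$$DU=U_{\xi\xi}-cU_\xi+g_\varepsilon(U),\qquad g_\varepsilon(U)=\varepsilon^{\alpha p}g(\varepsilon^{-\alpha}U).$$
Our choice of $c$ removes the first derivative from the equation for $Y$:
$$\mathcal E[Y]:=DY-r^2\big(Y_{rr}+G(r,Y)\big)=0,\tag{3.1}$$
where
$$G(r,Y)=r^{-2-\alpha}g_\varepsilon(r^\alpha Y)-\beta r^{-2}Y=Y^p+\sum_{j=1}^{p-1}g_j(\varepsilon^\alpha\varsigma)^{p-j}Y^j-\beta r^{-2}Y.$$
Since $1/r=\varsigma^{1/\alpha}$, $G$ is a polynomial in $(Y,\varsigma,\varepsilon^\alpha)$.

### 3.2. Action and angle

Let $Q$ be the odd $2\pi$-periodic solution of $Q''+Q^p=0$ which is positive on $(0,\pi)$.

**Lemma 3.1.** *For large $r$, a neighborhood of the orbit of $(Q,Q')$ has coordinates $(Y,Y_r)=\Phi(\psi,J,\varsigma)$, smooth in $(\psi,J,\varsigma,\varepsilon^\alpha)$ and $2\pi$-periodic in $\psi$, with $\Phi(\psi,0,0)=(Q,Q')(\psi)$ and $\det\partial_{(\psi,J)}\Phi=1$. In these coordinates the equation $Y_{rr}+G=r^{-2}h$ reads*
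$$\psi_r=\omega(J,\varsigma)+r^{-3}A_1-r^{-2}h\,\partial_J\Phi_1,\qquad J_r=r^{-3}A_2+r^{-2}h\,\partial_\psi\Phi_1.\tag{3.2}$$
*The functions $\omega,A_1,A_2$ are smooth in the same variables, $\omega$ does not depend on $\psi$, $\omega(0,0)=1$, and $\omega_J(0,0)>0$.*

*Proof.* For $h=0$ the equation is Hamiltonian, with a parameter satisfying $\varsigma_r=-\alpha\varsigma/r$. Take the action-angle variables of the frozen system, measuring the action from that of $Q$. The Hamiltonian then depends on the angle only through a term $r^{-1}$ times a smooth function.

A canonical averaging step [3, Chapter 6] replaces a term of order $r^{-k}$ by its mean, up to a term of order $r^{-k-1}$. Two steps give (3.2) for $h=0$. The terms containing $h$ come from inverting the Jacobian. Finally, $\omega_J(0,0)>0$ because the frequency of the solution $k^\alpha Q(k\,\cdot)$ increases with its amplitude. ∎

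**Lemma 3.2.** *There is $r_0\ge2$ such that, for small $\varepsilon\ge0$, equation (3.1) has a solution $Y_0(r)$ with $r^\alpha|Y_0|\lesssim r^{c-1/2}$ for $r\le1$, and*
$$(Y_0,Y_0')=\Phi(\psi_0(r),J_0(r),\varsigma),\qquad J_0=O(r^{-2}),\qquad\text{for }r\ge r_0.$$
*As $\varepsilon\to0$, it converges locally, with its derivatives, to the solution for $\varepsilon=0$.*

*Proof.* Take an orbit on the strong unstable manifold of the origin for $U''-cU'+g_\varepsilon(U)=0$. Its exponent is $c+O(\varepsilon^2)$. When $\varepsilon=0$, the energy
$$E=\tfrac12Y_r^2+\tfrac1{p+1}Y^{p+1}-\tfrac\beta2r^{-2}Y^2$$
satisfies $E(0+)=0$ and $E_r=\beta r^{-3}Y^2$. For $r\ge1$ we have $Y^2\lesssim1+E$, so $E$ increases to a finite positive limit.

A translation in $\xi$ replaces $Y$ by $k^\alpha Y(kr)$. Hence exactly one translation gives the limiting energy of $Q$, and $J(\infty)$ changes sign there. By (3.2), $J(\infty)$ is continuous in the translation and in $\varepsilon$. So for small $\varepsilon$ a nearby translation gives $J(\infty)=0$. ∎

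### 3.3. The linearized operator

In this section and the next, $L^q$ refers to the measure $d\xi=dr/r$. Set
$$\mathcal L=r^2(\partial_r^2+V_0),\qquad V_0=G_Y(r,Y_0),\qquad |Z|_{\mathcal H}=|r^{-1/2}Z|_{L^2}.$$
The translation mode $\alpha Y_0+rY_0'$ solves $\mathcal LZ=0$. It belongs to $\mathcal H$ near $0$, but not near $\infty$. The potential $r^2V_0=g_\varepsilon'(r^\alpha Y_0)-\beta$ is bounded near $0$. Both ends are therefore in the limit point case, and $\mathcal L$ is self-adjoint in $\mathcal H$ on its maximal domain.

For $r\ge r_0$ we describe a function $Z$ by the pair $(\theta,\kappa)$ defined by
$$(Z,Z_r)=\theta\,\partial_\psi\Phi+r^{-1}\kappa\,\partial_J\Phi,$$
where the derivatives of $\Phi$ are taken along $Y_0$. Linearizing (3.2) gives, with $h=\mathcal LZ$,
$$\begin{aligned}\theta_\xi&=\omega_J\kappa+O(r^{-1})(|\theta|+|\kappa|+|h|),\\ \kappa_\xi&=\kappa+h\,\partial_\psi\Phi_1+O(r^{-1})(|\theta|+|\kappa|).\end{aligned}\tag{3.3}$$
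With $\varpi=\max(1,r^{-1/2})$, define
$$[Z]=|Z|_{\mathcal H}+|\mathcal LZ|_{\mathcal H}+|\kappa|_{L^2\cap L^\infty}+|\theta|_{L^\infty},\qquad|F|_{\mathcal Y}=|\varpi F|_{L^2}+|F|_{L^1(r>1)}.$$

**Lemma 3.3.** *There is $k_0>0$ such that, for small $\varepsilon$, the spectrum of $\mathcal L$ does not meet $[-4k_0^2,4k_0^2]$. Given $N\ge1$, let $P$ be the spectral projection for $[0,N^2+1]$. The following hold, with constants depending on $N$.*

(a) *The rank of $P$ is bounded. The orthonormal eigenfunctions $e_j$ spanning its range satisfy $|e_j|_{\mathcal Y}+[e_j]+|\theta(e_j)|_{L^2}\le C$.*

(b) *If $\operatorname{Re}\sigma=k^2$ with $0\le k\le N$, and $Z=(\sigma-\mathcal L)^{-1}(1-P)F$, then $[Z]+k|\theta|_{L^2}\le C|F|_{\mathcal Y}$.*

(c) *If moreover $k\ge k_0$, then $[Z]+|\theta|_{L^2}+|\varpi Z|_{L^2}\le C|\varpi F|_{L^2}$.*

*Proof.* Let $Z$ be in the domain of $\mathcal L$, let $0\le\operatorname{Re}\sigma\le N^2+1$, and let $F=(\sigma-\mathcal L)Z$. Put
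$$\ell=(1+|\sigma|)^{1/2},\qquad E=|F|_{\mathcal H}+\ell^2|Z|_{\mathcal H},\qquad r_\sigma=\Lambda\ell,$$
where $\Lambda\ge r_0$ is a large constant.

*Step 1: the region $r\le r_\sigma$.* Here $\mathcal L=\partial_\xi^2-\partial_\xi+O(\ell^2)$. By interpolation, $|r^{-1/2}\partial_\xi^lZ|_{L^2}\lesssim\ell^{l-2}E$ in this region for $l\le2$. So $\ell Z$ and $Z_\xi$ are $O(E)$ in $L^2\cap L^\infty$ there. Since $|\theta|+|\kappa|/r\lesssim|Z|+|Z_\xi|/r$, the same holds for $\theta$ and $\kappa$ on $(r_0,r_\sigma)$. Moreover $\ell|\theta|+|\kappa|\lesssim E$ at $r_\sigma$.

*Step 2: the averaged system for $r\ge r_\sigma$.* Let $m_*$ be the mean of $Q'^2$, and let $\omega_*=\omega_J(0,0)$. Taking a primitive in $\psi$, we find $B=O(1/r)$ such that
$$(\partial_\psi\Phi_1)^2=m_*+B_\xi+O(r^{-\alpha}).$$
Let $\mu_\pm=\frac12\big(1\pm\sqrt{1+4m_*\omega_*\sigma}\big)$, and define $q=(q_+,q_-)$ by
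$$\ell\theta=q_++q_-,\qquad\ell\omega_*(\kappa-\sigma B\theta)=\mu_+q_++\mu_-q_-.$$
Then $|q|$ is comparable to $\ell|\theta|+|\kappa|$. Substituting $h=\sigma Z-F$ in (3.3) gives the linear system
$$\partial_\xi q_\pm=\mu_\pm q_\pm+O\big(\ell(\ell/r)^\alpha\big)|q|+O(|F|).\tag{3.4}$$
The number $a=-\operatorname{Re}\mu_-$ satisfies
$$a\ge0,\qquad\operatorname{Re}\mu_+=1+a\gtrsim\ell,\qquad|\mu_-|^2+m_*\omega_*\operatorname{Re}\sigma=2a^2+a.\tag{3.5}$$

We check that $q\in r^{1/2}L^2$. Local elliptic estimates put $\theta$ and $\kappa/r$ in this space. By the second equation in (3.3), $\kappa$ is a multiple of $r$ plus an element of this space. The first equation forces the multiple to vanish.

We may thus integrate the equation for $q_+$ from $\infty$, and the one for $q_-$ from $r_\sigma$. By (3.5), the error terms in $q$ give an integral operator of norm $O(\Lambda^{-\alpha})$, both on $r^{1/2}L^2$ and on $L^\infty$. Fix $\Lambda$ so that it is a contraction on both spaces. Then
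$$|q|_{L^\infty}\lesssim E+|F|_{L^1(r>1)}.$$

Now regard the error terms as a source, whose $L^1\cap L^2$ norm is $O(\ell|q|_{L^\infty})$. Young's convolution inequality gives
$$|q|_{L^\infty}+|q_+|_{L^2}+\min(1,a)^{1/2}|q_-|_{L^2}\lesssim E+|F|_{\mathcal Y}.$$
By (3.5), both $|\mu_-|/\ell$ and $(\operatorname{Re}\sigma)^{1/2}/\ell$ are $O(\min(1,a)^{1/2})$. Together with Step 1, this yields
$$[Z]+(\operatorname{Re}\sigma)^{1/2}|\theta|_{L^2}\lesssim E+|F|_{\mathcal Y}.\tag{3.6}$$
If $\operatorname{Re}\sigma$ is bounded away from zero, so is $a$, and the $L^1$ norm of $F$ is not needed. If in addition $F=0$, then (3.4) shows that $q$ decays exponentially in $\xi$.

*Step 3: the spectrum.* Let $\sigma\in[0,N^2+1]$. For large $r$ we use the contraction in $r^{1/2}L^2$. For small $r$ we use the energy estimate, since there $r^2V_0\le-\beta/2$. We obtain a compact interval $I_0\subset(0,\infty)$, independent of $\varepsilon$, with
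$$|Z|_{\mathcal H}\lesssim|(\sigma-\mathcal L)Z|_{\mathcal H}+|Z|_{L^2(I_0)}.\tag{3.7}$$
The graph norm controls $H^2(I_0)$. By compactness, the spectral subspace of a short fixed interval around $\sigma$ has bounded dimension. Hence $P$ has bounded rank.

If the spectrum approached $0$ as $\varepsilon\to0$, then (3.7) would produce a nonzero solution in $\mathcal H$ of $\mathcal LZ=0$ for $\varepsilon=0$. By the limit point property at $0$, it would be a multiple of the translation mode, which is not in $\mathcal H$. This gives $k_0$.

Step 2 with $F=0$ now proves (a). In (b) and (c), self-adjointness gives $\ell^2|Z|_{\mathcal H}\lesssim|F|_{\mathcal H}$. We conclude by applying Step 2 with the source $(1-P)F$. ∎

## 4. Sweeping the initial state

Fix $\delta_0>0$ smaller than a third of the radius of analyticity of $y^0$ near $t_0$.

**Proposition 4.1.** *Let $K,N,m_0$ be given. Along a sequence $\varepsilon\to0$, there is a function $W(\zeta,r)$ of class $C^{m_0}$, defined for $|\tau|\le K+1$, with the following properties.*

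(a) *$\mathcal E[W]=O(e^{-\delta_0N/\varepsilon})$. For $r\ge1$, the same bound holds for its derivatives up to order $m_0$.*

(b) *For $r\le2r_0$, $r^\alpha W$ is bounded and its first $\zeta$-derivatives are $O(\varepsilon^\alpha)$. For $r\le1$, $|r^\alpha W-\varepsilon^\alpha y^0|\lesssim r^{1/2}$.*

(c) *For $r\ge r_0$, $(W,W_r)=\Phi(\psi,J,\varsigma)$ with $rJ$ bounded. The $\zeta$-derivatives of $\psi$ and $rJ$ of orders $1,\dots,m_0$ are $O(\varepsilon^\alpha)$.*

### 4.1. A weight for the resonant modes

Let $\sigma_j$ be the eigenvalue of $e_j$. A Fourier mode $e^{in\cdot x'}$ with $k=\varepsilon|n|$ is resonant when $k^2$ is close to some $\sigma_j$. Passing to a subsequence, we assume that the rank of $P$ is constant and that $\sigma_j\to\sigma_j^*$. Let $I=[-K-2,K+2]$.

**Lemma 4.2.** *For every small $b>0$ there is a Lipschitz function $w(\tau,k)$ on $I\times[0,\infty)$, increasing and subadditive in $k$, such that:*

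- *$\delta_0k\le w\le2\delta_0k$;*
- *$\partial_\tau w=O(b)$, and $\partial_\tau w=0$ for $k\le k_0$;*
- *for small $\varepsilon$, each $j$ and each $k\le N$, there is $\tau_*\in I$ with*
$$\sigma_j-k^2+\partial_\tau w\ \begin{cases}\ge b^2/2,&\tau<\tau_*,\\ \le-b^2/2,&\tau>\tau_*.\end{cases}\tag{4.1}$$

*Proof.* Let $S(v)$ be the sign of $v-\sigma_j^*$ for the $\sigma_j^*$ nearest to $v$, with $S=0$ if $P=0$. Take $\chi_*\in C_c^\infty(k_0,\infty)$ equal to $1$ on $[\frac32k_0,N+1]$, and set
$$w=\delta_0\big(k+\log(1+k)\big)-\chi_*(k)\int_0^\tau\big(2bs+b^2S(k^2+2bs)\big)\,ds.$$
The change of variable $v=k^2+2bs$ shows that the last term has Lipschitz norm $O(b)$ in $k$. For small $b$, therefore, $w$ increases and $w/k$ decreases in $k$. This gives subadditivity and the bounds.

If $|\sigma_j^*-k^2|\ge\sqrt b$, then (4.1) holds with $\tau_*$ an endpoint of $I$. Otherwise $\chi_*(k)=1$, and the left side of (4.1) equals
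$$-X-b^2\operatorname{sign}X+o(1),\qquad X=k^2+2b\tau-\sigma_j^*.$$
Since $X$ increases with $\tau$, (4.1) follows. ∎

Fix an integer $m\ge1$. For $F=\sum_nF_n(\tau,r)e^{in\cdot x'}$ and a weighted Lebesgue space $X$ in $r$, define
$$|F_n(r)|_n=\sum_{l\le m}(1+|n|)^{m-l}\big|e^{w(\tau,\varepsilon|n|)/\varepsilon}\partial_\tau^lF_n(\cdot,r)\big|_{L^2(I)},\qquad\|F\|_X=\sum_n\big|\,|F_n|_n\big|_X.$$
We have $|\partial_\tau w|/\varepsilon\lesssim|n|$. So subadditivity and the one-dimensional Sobolev inequality give $|F_nG_{n'}|_{n+n'}\lesssim|F_n|_n|G_{n'}|_{n'}$. Up to constants, these norms therefore satisfy Hölder's inequality, and $\|\cdot\|_{L^\infty}$ is an algebra norm.

Let $\Pi$ be the projection onto the modes with $\varepsilon|n|\le N$. For $Z=\Pi Z$ set
$$\|Z\|_*=\|Z\|_{\mathcal H}+\|\mathcal LZ\|_{\mathcal H}+\|DZ\|_{\mathcal H}+\|\kappa\|_{L^2\cap L^\infty}+\|\theta\|_{L^\infty}+\|\varepsilon\nabla'\theta\|_{L^2}.$$

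**Lemma 4.3.** *Fix $b$ small enough. There is a linear operator $\mathcal G$, acting on functions $F=\Pi F$ that vanish near the endpoints of $I$, with $(D-\mathcal L)\mathcal GF=F$ and $\|\mathcal GF\|_*\le C\|F\|_{\mathcal Y}$.*

*Proof.* We treat each $n$ separately, with $k=\varepsilon|n|$. The bound for $DZ$ follows from the equation.

For $(1-P)F_n$, we extend $F_n$ by zero and $w$ by constants outside $I$, and take the Fourier transform in $\tau$. The resulting operator commutes with $\partial_\tau$. If $k\le k_0$, the weight does not depend on $\tau$, and we use Lemma 3.3(b), Plancherel's theorem and Minkowski's inequality. If $k>k_0$, then $\widetilde Z=e^{w/\varepsilon}Z_n$ solves
$$(\varepsilon\partial_\tau+k^2-\mathcal L)\widetilde Z=e^{w/\varepsilon}(1-P)F_n+(\partial_\tau w)\widetilde Z.$$
We apply Lemma 3.3(c) and absorb the last term by taking $b$ small.

For $PF_n=\sum_jf_j(\tau)e_j$, we take $\sum_ja_j(\tau)e_j$, where
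$$\varepsilon a_j'=(\sigma_j-k^2)a_j+f_j,\qquad a_j(\tau_*)=0.$$
By (4.1), the equation for $e^{w/\varepsilon}a_j$ is damped in both directions away from $\tau_*$. Hence
$$|e^{w/\varepsilon}a_j|_{L^2(I)}\le2b^{-2}|e^{w/\varepsilon}f_j|_{L^2(I)}.$$
If $k\le k_0$, then $\tau_*$ is the right endpoint of $I$, and the same estimate applies to the derivatives. If $k>k_0$, the derivatives are bounded through the equation, because $1/\varepsilon\lesssim|n|$. Lemma 3.3(a) finishes the proof. ∎

The operator $\mathcal G$ preserves real functions.

### 4.2. Fixed point argument

*Proof of Proposition 4.1.* In this proof the variable $r$ of Lemma 4.3 is renamed $\rho$.

*Step 1: splitting off the phase.* Given $Z$, let $\Theta$ be the convolution of $\theta/\omega(J_0,\varsigma)$ with a fixed mollifier supported in $[-1,1]$, multiplied by a cutoff that vanishes for $\rho\le r_0+2$ and equals $1$ for $\rho\ge r_0+3$. Put $v=Z-\Theta Y_0'$.

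By (3.2) and (3.3),
$$(Y_0',Y_0'')=\omega\,\partial_\psi\Phi+O(\rho^{-1-\alpha}),\qquad\rho|(\theta/\omega)_\rho|\lesssim|\kappa|+\rho^{-\alpha}|\theta|+\rho^{-1}|\mathcal LZ|.$$
Averages of $\rho^{-1}|\mathcal LZ|$ over unit intervals are bounded in $L^2\cap L^\infty$ by $C|\mathcal LZ|_{\mathcal H}$. Consequently, on $\rho\ge1$ the quantities
$$\rho v,\quad\rho v_\rho,\quad\rho\Theta_\rho,\quad\rho\Theta_{\rho\rho},\quad\rho^{-\alpha/2}\Theta,\quad\varepsilon\nabla'\Theta,\quad\varepsilon\nabla'\Theta_\rho,\quad\varepsilon\nabla'v_\rho\tag{4.2}$$
are $O(\|Z\|_*)$ in $\|\cdot\|_{L^2\cap L^\infty}$. So is $\rho^{-1/2}v$ on $\rho\le2$. The functions $\Theta$ and $\rho\partial_\rho^l\Theta$, $l\ge1$, are $O(\|Z\|_*)$ in $\|\cdot\|_{L^\infty}$.

An integration by parts expresses $\Theta$ as a local average of $Z$ against a bounded kernel. Also,
$$\rho^{-2}\mathcal LZ=v_{\rho\rho}+V_0v+\Theta_{\rho\rho}Y_0'+2\Theta_\rho Y_0''-\Theta\,G_r(\rho,Y_0),\tag{4.3}$$
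with $G_r=O(\rho^{-1-\alpha})$. Hence, on $\rho\ge1$ the quantities
$$\rho v_{\rho\rho},\qquad\rho^{-1/2}Dv,\qquad\rho^{-1/2}D\Theta\tag{4.4}$$
are $O(\|Z\|_*)$ in $\|\cdot\|_{L^2}$.

*Step 2: the equation for $Z$.* Let $\chi_0$ be a cutoff equal to $1$ for $\rho\le1$ and to $0$ for $\rho\ge2$. For small $Z$, define $W$ by
$$r=\rho-\Theta,\qquad W(\zeta,r)=Y_0(\rho)+v+\chi_0(\rho)(\varepsilon/\rho)^\alpha y^0,$$
where $y^0$ is evaluated at $(t_0+\varepsilon\tau,\ \varepsilon\log\rho-c\tau,\ x')$. For $\rho\ge2$, with $j=(1-\Theta_\rho)^{-1}$, the chain rule gives
$$W_r=j(Y_0'+v_\rho),\qquad W_{rr}=j^2(Y_0''+v_{\rho\rho}+\Theta_{\rho\rho}W_r),$$
$$DW=Dv+W_rD\Theta-\varepsilon^2\big(2j\nabla'\Theta\cdot(\nabla'v_\rho+W_r\nabla'\Theta_\rho)+|\nabla'\Theta|^2W_{rr}\big).$$
Here $DW$ is taken at fixed $r$, while $Dv$ and $D\Theta$ are taken at fixed $\rho$. Comparing the linear terms with (4.3), we can write
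$$(\rho/r)^2\mathcal E[W]=(D-\mathcal L)Z-F_0-\mathcal N(Z),\qquad\mathcal N(0)=0.$$

For $\rho\ge2$ we have $F_0=0$, and $\mathcal N$ is a finite sum of products of three factors:

- a quantity from (4.2);
- a quantity from (4.2) or (4.4);
- a power series in the quantities (4.2), convergent near zero uniformly in $\rho$ and $\varepsilon$.

For the terms coming from $G$, this follows from $G_{rY}=O(\rho^{-1-\alpha})$ and $G_{rr}=O(\rho^{-2-\alpha})$. For the terms coming from $(\rho/r)^2-1$, write $\Theta/\rho=(\rho^{-1/2}\Theta)\rho^{-1/2}$. Each such product lies in $L^1\cap L^2$.

For $\rho\le2$ we have $\Theta=0$. There $\mathcal N$ is $v$ times a polynomial in $(\varepsilon^\alpha\chi_0y^0,\rho^\alpha v)$ with bounded coefficients and no constant term. Since $Y_0$ and $(\varepsilon/\rho)^\alpha y^0$ both solve (3.1), we have $F_0=O(\varepsilon^\alpha\rho^{\alpha+1/2})$. The norm $\|y^0\|_{L^\infty}$ is bounded by the choice of $\delta_0$.

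Altogether, for small $Z$ and $Z'$,
$$\|F_0\|_{\mathcal Y}\lesssim\varepsilon^\alpha,\qquad\|\mathcal N(Z)-\mathcal N(Z')\|_{\mathcal Y}\lesssim(\varepsilon^\alpha+\|Z\|_*+\|Z'\|_*)\|Z-Z'\|_*.$$

Take $\chi(\tau)$ supported in the interior of $I$ and equal to $1$ for $|\tau|\le K+1$. The contraction principle gives $Z$ with $\|Z\|_*\lesssim\varepsilon^\alpha$ and
$$Z=\mathcal G\Pi F,\qquad F=\chi\,(F_0+\mathcal N(Z)).$$
For $|\tau|\le K+1$ we then have $(\rho/r)^2\mathcal E[W]=-(1-\Pi)F$.

*Step 3: pointwise bounds.* Work at fixed $\rho\ge1$, in the algebra with norm $\sum_n|\cdot|_n$. After lowering $m$ by one, $DZ$, $Dv$ and $D\Theta$ are $O(\varepsilon^\alpha)$ in this algebra.

Insert $\mathcal LZ=DZ-\Pi F$ in (4.3). The quantity $\rho v_{\rho\rho}$ enters $F$ linearly, with a coefficient $O(\varepsilon^\alpha)$, so we can solve for it. This bounds $\rho v_{\rho\rho}$ and $F$ by $C\varepsilon^\alpha$. Differentiating the resulting formula repeatedly in $\rho$, and lowering $m$ by one each time, gives the same bound for $\rho\partial_\rho^lv$ and $\partial_\rho^lF$. For $\rho\le1$ the equation is semilinear, and the bound for $F$ and the local regularity are immediate.

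Choose $m$ large in terms of $m_0$. Since $w\ge\delta_0N$ on the modes removed by $\Pi$, we obtain (a). Property (b) follows from the formula for $W$.

Finally, $\rho-r=O(\varepsilon^\alpha)$ and $(W,W_r)=(Y_0,Y_0')(\rho)+O(\varepsilon^\alpha/r)$, together with their $\zeta$-derivatives. Hence $\psi=\psi_0(\rho)+O(\varepsilon^\alpha/r)$ and $J=J_0(\rho)+O(\varepsilon^\alpha/r)$ in the same sense. This gives (c). ∎

## 5. Collapse onto the target

### 5.1. The periodic problem

We have $(\partial_\psi^2+pQ^{p-1})Q=(p-1)Q^p$. So the top Dirichlet eigenvalue of $\partial_\psi^2+pQ^{p-1}$ on $(0,\pi)$ is positive. The corresponding strong unstable manifold provides a solution of
$$H_s=H_{\psi\psi}+H^p,\qquad H(s,0)=H(s,\pi)=0,\qquad H(-\infty)=Q,$$
with $0<H<Q$ and $H_s<0$. These inequalities persist for all $s$ by the maximum principle. Since $Q$ is the only positive steady state, $H\to0$ as $s\to+\infty$, and the convergence is exponential.Extend $H$ to an odd $2\pi$-periodic function of $\psi$, and put
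$$\mathsf L=\partial_s-\partial_\psi^2-pH^{p-1}.$$
Let $b_0$ be the smallest positive periodic eigenvalue of $\partial_\psi^2+pQ^{p-1}$. Denote by $\mathcal C$ the class of smooth functions of $(s,\psi)$, periodic in $\psi$, all of whose derivatives are $O(e^{b's})$ as $s\to-\infty$ for every $b'<b_0$, and grow at most polynomially as $s\to+\infty$. Smooth dependence on parameters is allowed, with locally uniform bounds. Note that $H-Q\in\mathcal C$.

**Lemma 5.1.** *The operator $\mathsf L$ has a linear right inverse on $\mathcal C$. If $\mathsf LZ$ decays exponentially as $s\to+\infty$, then $Z$ converges exponentially to a constant. There is $Z_*\in\mathcal C$ with $\mathsf LZ_*=0$ and $Z_*(+\infty)=1$.*

*Proof.* On $(-\infty,s_0]$, first solve the equation with $Q$ in place of $H$. Integrate the modes with positive eigenvalues from $s_0$, and the others from $-\infty$. This operator is bounded for every decay rate in $(0,b_0)$.

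For $s_0$ very negative, $p(H^{p-1}-Q^{p-1})$ is a small perturbation at the rate $b_0/2$. Substituting the solution back gives every rate below $b_0$.

Continue the solution forward from $s_0$. The potential decays exponentially, so Duhamel's formula for the periodic heat equation gives both the polynomial bounds and the convergence. Derivatives are bounded by parabolic regularity.

For $Z_*$, start at $-\infty$ along the positive principal periodic eigenfunction, and solve the Volterra equation for the correction. The solution is positive for very negative $s$. Since $pH^{p-1}\ge0$, its minimum is nondecreasing. Its limit is therefore positive, and we normalize it. ∎

### 5.2. The approximate solution

Set
$$R=e^{cK/\varepsilon},\qquad\eta=\frac{3L}{cK},\qquad\mathsf t=\frac{\tau-K}\varepsilon,\qquad\mathsf t_*=R^{-2+3\eta},$$
and let $\mathsf b(\mathsf t)=(R^{-3}+|\mathsf t|)^{-1}$. We work in the region $|x|\le2L$, $\tau\ge-K$, $\mathsf t\le\mathsf t_*$, with $K$ large. In this region $R^{-2}\le r\le R^2$. Where $\mathsf t\ge-2$, we have $R^{1-\eta}\le r\le R^{1+\eta}$.

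**Proposition 5.2.** *Given $n_0\ge2$, choose $m_0$, $K$ and $N$ large enough, in this order. For small $\varepsilon$ in the sequence of Proposition 4.1, there is a function $Y_a$, equal to $W$ for $\mathsf t\le-2$ and bounded for $\mathsf t\ge-2$, with the following properties.*

(a) *$|\mathcal E[Y_a]|\le R^{3-\alpha n_0/2}$.*

(b) *For $\mathsf t\le0$, the function $V_1=r^2\big(G_Y(r,Y_a)-G_Y(r,W)\big)$ satisfies*
$$|V_1|+|\nabla'V_1|\le C\mathsf b,\qquad|\partial_{\mathsf t}V_1|\le C_1\mathsf b^2.$$

(c) *For $0\le\mathsf t\le\mathsf t_*$, $r^2G_Y(r,Y_a)\le C_1\mathsf b+1/\mathsf t_*$.*

(d) *At $\mathsf t=\mathsf t_*$, $(r/\varepsilon)^\alpha Y_a\to\phi$ uniformly as $\varepsilon\to0$.*

*Proof. Step 1: slow variables.* Let $s=r^2\mathsf t$, and let $(\psi,J)$ be the coordinates of $W$. We call *slow* the bounded variables $\varepsilon^\alpha$, $x$, $rJ$, and the $\zeta$-derivatives of positive order of $\psi$ and $rJ$. Denote a finite list of them by $\mathsf u$.

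The pair $(\psi,J)$ solves (3.2) with $h=DW-\mathcal E[W]$, and $DW$ is a smooth function of $(\psi,\mathsf u,\varsigma)$. Drop $\mathcal E[W]$ for the moment. Then (3.2) and its $\zeta$-derivatives express $(\psi_r-1)/\varsigma$ and $r\partial_r\mathsf u$ as smooth functions of $(\psi,\mathsf u,\varsigma)$, for a longer list $\mathsf u$. Also $r\partial_rs=2s$ and $r\partial_r\varsigma=-\alpha\varsigma$.

On functions of $(s,\psi,\mathsf u,\varsigma)$, these rules turn $r^{-2}\mathcal E$ into
$$\widehat{\mathcal E}[Y]=Y_s-Y_{\psi\psi}-Y^p+\varsigma\,\mathcal R[Y].$$
Here $\mathcal R[Y]$ is a polynomial without constant term in $Y$ and its derivatives with respect to $\partial_s$, $\partial_\psi$, $\partial_{\mathsf u}$ and $\varsigma\partial_\varsigma$. Its coefficients are smooth, and polynomial in $s$. By the construction of (3.2), the function $W=\Phi_1(\psi,J,\varsigma)$ satisfies $\widehat{\mathcal E}[W]=0$ identically in these variables.

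*Step 2: the expansion.* We look for
$$Z_a=\sum_{j=0}^{n_0}\varsigma^jZ_j(s,\psi,\mathsf u),\qquad Z_0=H-Q.$$
Expand $\widehat{\mathcal E}[W+Z_a]-\widehat{\mathcal E}[W]$ in powers of $\varsigma$. The term of order zero vanishes. The term of order $j\ge1$ is $\mathsf LZ_j$ plus a sum of products, each containing one of $Z_0,\dots,Z_{j-1}$ or a derivative of it. This sum belongs to $\mathcal C$.

Lemma 5.1 thus gives $Z_j\in\mathcal C$ inductively, with
$$\widehat{\mathcal E}[W+Z_a]\in\varsigma^{n_0+1}\mathcal C.$$
The number $m_0$ of derivatives used depends only on $n_0$.

We make a particular choice at $j=1$. Write $W+Z_a=H+\varsigma Y_1+\cdots$. Then $\mathsf LY_1=-\mathcal R[H]|_{\varsigma=0}$, which decays exponentially as $s\to+\infty$. So $Y_1$ converges exponentially to a smooth function of $\mathsf u$. Adding to $Z_1$ a multiple of $Z_*$ that depends on $\mathsf u$, we arrange that
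$$Y_1(+\infty)=\varepsilon^\alpha\phi(x).\tag{5.1}$$

*Step 3: estimates.* Put $Y_a=W+\chi_2(\mathsf t)Z_a$, where the cutoff $\chi_2$ vanishes for $\mathsf t\le-2$ and equals $1$ for $\mathsf t\ge-1$. On the support of $\chi_2'$ we have $s\le-R$, so the cutoff errors are smaller than any power of $R$.

Let $n_1$ bound the polynomial growth of the finitely many functions involved. It does not depend on $K$ or $N$. Since $s\le R^{5\eta}$, we can choose $K$ so large that
$$10\eta<\alpha,\qquad\varsigma(1+s_+)^{n_1}\le R^{-\alpha/2}.$$
Next choose $N$ so large that the dropped terms, which are bounded by Proposition 4.1(a), contribute at most $R^{-n_0}$. This gives (a).

For $-1\le\mathsf t\le0$,
$$V_1=pr^2(H^{p-1}-Q^{p-1})+O(r^2\varsigma e^{b_0s/2}),$$
$$\partial_{\mathsf t}V_1=pr^4\partial_s(H^{p-1})+O(r^4\varsigma e^{b_0s/2}).$$
Moreover $r^{2l}e^{-b_0|s|/2}\le C_1\mathsf b^l$ for $l=1,2$. The leading terms depend only on $p$, and $\nabla'$ preserves the bounds. This proves (b).

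For $\mathsf t\ge0$ we have $G_Y(r,Y_a)=pH^{p-1}+O(R^{-\alpha/2})$, which gives (c) in the same way.

At $\mathsf t_*$ we have $s\ge R^\eta$, and
$$(r/\varepsilon)^\alpha Y_a=\varepsilon^{-\alpha}\big(\varsigma^{-1}H+Y_1+O(R^{-\alpha/2})\big).$$
Now (d) follows from (5.1). ∎

## 6. From the approximate solution to a trajectory

### 6.1. A Carleman estimate

Let $\mathcal O=\{|\tau|<K,\ |x|<2L\}$ and $z=x'/\varepsilon$, so that $D=\partial_{\mathsf t}-\Delta_z$. In this section, $\|\cdot\|$ is the norm of $L^2(\mathcal O,r^{-2}dr\,dz\,d\mathsf t)$. The linearization of $\mathcal E$ at $Y_a$ is
$$\mathcal A=\partial_{\mathsf t}-\Delta_z-r^2(\partial_r^2+V)-V_1,\qquad V=G_Y(r,W).$$
The $\zeta$-derivatives of $r^2V$ can be as large as $\varepsilon^\alpha r^2$. The next lemma shows that the factor $r^2$ cancels in the quadratic form.

**Lemma 6.1.** *Let $X$ be a vector field in $\zeta$ whose coefficients are independent of $r$ and bounded in $C^1$. Let $u\in C_c^\infty(\mathcal O)$ be real, and set $F=\Delta_zu+r^2(u_{rr}+Vu)$. Then*
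$$\Big|\int(XV)u^2\,dr\,dz\,d\mathsf t\Big|\lesssim\varepsilon^\alpha\mathcal M,\qquad\mathcal M:=\|F\|^2+\|u\|^2+\|\nabla_zu\|^2.$$

*Proof.* For $r\le2r_0$, Proposition 4.1(b) gives $r^2XV=O(\varepsilon^\alpha)$. It remains to estimate the integral multiplied by a cutoff $\chi(r)$ that vanishes for $r\le r_0$ and equals $1$ for $r\ge2r_0$.

Write $\mathbf u=(u,u_r)$ and $h=F-\Delta_zu$. Test the equation
$$u_{rr}+r^{-2}\Delta_zu=r^{-2}F-Vu$$
against $\widetilde\chi^2r^{-2}(1-\Delta_z)u$, where $\widetilde\chi(r)$ vanishes for $r\le r_0/2$ and equals $1$ for $r\ge r_0$. This gives
$$\|\mathbf u\|^2+\|\nabla_z\mathbf u\|^2\lesssim\mathcal M\qquad\text{on }r\ge r_0.$$
Hence, if a vector $\mathbf l$ and its $z$-derivatives are $O(1)$, an integration by parts in $z$ gives
$$\Big|\int\chi\,r^{-2}h\,\mathbf l\cdot\mathbf u\;dr\,dz\,d\mathsf t\Big|\lesssim\mathcal M.\tag{6.1}$$

Let $\Xi=\partial_{(\psi,J)}\Phi$, evaluated along $W$. Differentiate the conjugation (3.2), and use that $r^2(W_{rr}+G)=O(\varepsilon^\alpha)$ together with its $\zeta$-derivatives. We find
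$$\Xi_r=A\Xi-\Xi B,\qquad A=\begin{pmatrix}0&1\\-V&0\end{pmatrix},\qquad B=\begin{pmatrix}0&\omega_J\\0&0\end{pmatrix}+O(r^{-2}).$$
By Proposition 4.1(c), $X\Xi$, $\nabla_zX\Xi$ and $XB_{12}$ are $O(\varepsilon^\alpha)$. The other entries of $XB$ are $O(\varepsilon^\alpha r^{-2})$.

Set $\mathbf u=\Xi\mathbf U$ and $\mathbf e=(0,1)$. Then
$$\mathbf u_r=A\mathbf u+r^{-2}h\,\mathbf e,\qquad\mathbf U_r=B\mathbf U+r^{-2}h\,\Xi^{-1}\mathbf e.$$
In particular,
$$(U_1U_2)_r=\omega_JU_2^2+O(r^{-2})|\mathbf u|^2+r^{-2}h\,\mathbf l\cdot\mathbf u,$$
with $\mathbf l$ as in (6.1). Since $\omega_J$ is bounded below, integration gives
$$\int\chi\,U_2^2\,dr\,dz\,d\mathsf t\lesssim\mathcal M.\tag{6.2}$$

Next put $\mathbf v=(X\Xi)\mathbf U$. Applying $X$ to the equation for $\Xi$, we obtain
$$\mathbf v_r=A\mathbf v+(XA)\mathbf u-\Xi(XB)\mathbf U+r^{-2}h\,(X\Xi)\Xi^{-1}\mathbf e.$$
As $\operatorname{tr}A=0$ and $\det\Xi=1$, it follows that
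$$\partial_r\det(\mathbf u,\mathbf v)=-(XV)u^2-\det\big(\mathbf U,(XB)\mathbf U\big)+\varepsilon^\alpha r^{-2}h\,\mathbf l'\cdot\mathbf u,$$
where $\mathbf l'$ is also as in (6.1). The determinant on the right is $O(\varepsilon^\alpha)(U_2^2+r^{-2}|\mathbf u|^2)$. Multiply by $\chi$, integrate, and use (6.1) and (6.2). ∎

**Lemma 6.2.** *For small $\varepsilon$, $\mathcal A$ has a linear right inverse on $L^2(\mathcal O)$, in the sense of distributions, of norm at most $R^{C_1}$.*

*Proof.* Put $\gamma=\varepsilon^{1+\alpha/2}$ and
$$\varphi=\tfrac\gamma2(\mathsf t^2+|z|^2)+C_0\log\mathsf b,$$
where $C_0$ exceeds by $2$ the constant $C_1$ in Proposition 5.2(b). The operator $e^\varphi\mathcal A^*e^{-\varphi}$ is the sum of the symmetric and skew-symmetric operators
$$\mathcal S=\varphi_{\mathsf t}-\Delta_z-\gamma^2|z|^2-r^2(\partial_r^2+V)-V_1,\qquad\mathcal T=-\partial_{\mathsf t}+2\gamma z\cdot\nabla_z+\gamma(d-1).$$
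Write $\partial_{\mathsf t}-2\gamma z\cdot\nabla_z=\varepsilon X$, so that $X=\partial_\tau-2\varepsilon^{\alpha/2}x'\cdot\nabla'$. Then
$$[\mathcal S,\mathcal T]=\gamma+C_0\mathsf b^2-4\gamma\Delta_z+4\gamma^3|z|^2-\varepsilon r^2XV-\varepsilon XV_1.$$

Let $u\in C_c^\infty(\mathcal O)$. The function $F$ of Lemma 6.1 satisfies $|F|\lesssim|\mathcal Su|+(1+\mathsf b)|u|$. Also $|\varepsilon XV_1|\le(C_0-1)\mathsf b^2$, because $\mathsf b\ge1/3$ on the support of $V_1$. Therefore
$$\begin{aligned}\|(\mathcal S+\mathcal T)u\|^2&\ge\|\mathcal Su\|^2+\gamma\|u\|^2+4\gamma\|\nabla_zu\|^2+\|\mathsf bu\|^2\\&\quad-C\varepsilon^{1+\alpha}\big(\|\mathcal Su\|^2+\|u\|^2+\|\nabla_zu\|^2+\|\mathsf bu\|^2\big)\\&\ge\tfrac\gamma2\|u\|^2.\end{aligned}$$

The oscillation of $\varphi$ on $\mathcal O$ is at most $4C_0\log R+o(1/\varepsilon)$. Hence $\|q\|\le R^{C_1}\|\mathcal A^*q\|$ for all $q\in C_c^\infty(\mathcal O)$. The Riesz representation theorem gives the right inverse. ∎

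### 6.2. Back to the original variables

*Proof of Proposition 2.2.* The exponents $C_1$ do not depend on $n_0$, $K$ or $N$. We choose $n_0$ large in terms of these exponents, then $m_0$, $K$ and $N$, and finally $\varepsilon$.

*Step 1: correction up to $\mathsf t=0$.* Let $\mathcal O'=\{1-K\le\tau<K,\ |x|\le L\}$. In the variables $(\mathsf t,\xi,z)$, $\mathcal A$ is a constant-coefficient parabolic operator plus a potential bounded by $R^5$.

Extend sources by zero outside $\mathcal O'$, apply Lemma 6.2, and use the interior $L^2$–$L^\infty$ estimate on backward cylinders of radius $R^{-3}$. This gives a right inverse of $\mathcal A$ on $L^\infty(\mathcal O')$ of norm at most $R^{C_1}$. Its values are continuous on $\overline{\mathcal O'}$.

On the ball $\{|Z|\le\varrho\}$, $\varrho\le1$, the remainder $\mathcal E[Y_a+Z]-\mathcal E[Y_a]-\mathcal AZ$ has Lipschitz constant at most $R^5\varrho$. By Proposition 5.2(a) and the contraction principle, there is $Z$ with
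$$\mathcal E[Y_a+Z]=0\ \text{ in the interior of }\mathcal O',\qquad|Z|\le R^{C_1-\alpha n_0/2}.$$
Set $y=(r/\varepsilon)^\alpha(Y_a+Z)$ and $y_a=(r/\varepsilon)^\alpha Y_a$.

*Step 2: from $\mathsf t=0$ to $\mathsf t_*$.* Continue $y$ by solving the equation in the ball $\{|x|<L\}$, keeping the boundary values of $y-y_a$ constant in time. We have
$$g'(y_a)=\varepsilon^{-2}\big(r^2G_Y(r,Y_a)+\beta\big),\qquad dt=\varepsilon^2d\mathsf t.$$
So Proposition 5.2(c) bounds $\int\sup_xg'(y_a)_+\,dt$ over this interval by $C_1\log R$. Moreover, $g''$ is bounded by $R^{C_1}$ within distance $1$ of the range of $y_a$.

The maximum principle and a continuity argument show that $y$ exists up to $\mathsf t_*$, with $|y-y_a|\le R^{C_1-\alpha n_0/2}$. By Proposition 5.2(d), its final value is within $\delta$ of $\phi$ for small $\varepsilon$. The final time is less than $2t_0\le T$.

*Step 3: the initial condition.* For $1-K\le\tau\le2-K$ and $|x|\le L$, the front has not yet arrived. For large $K$, Proposition 4.1(b) and Step 1 give
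$$|y-y^0|\le R^{-1/4}=e^{-cK/(4\varepsilon)}.$$
This interval has length $\varepsilon$ in the original time. Let $C_*$ be the constant of Lemma 2.1 for $M=|y^0|_{L^\infty}+1$. It does not depend on $K$, so we may assume $cK\ge4C_*$.

Lemma 2.1 then joins $y^0$ at $\tau=1-K$ to $y$ at $\tau=2-K$. The required trajectory follows $y^0$, then this junction, and then $y$, all restricted to $\overline\Omega$. ∎

This completes the proofs of Theorem 1.1 and Corollary 1.2.

**Remark 6.3.** The construction prescribes no boundary condition on any part of $\Gamma$, and Lemmas 3.3 and 6.2 use the self-adjointness of the linearized spatial operator. Two cases considered locally in [13] are therefore not covered here: controls supported in a small part of $\Gamma$, and nonlinear convection terms $f_{\rm c}(y)\cdot\nabla y$.
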